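# Sharp Residual Constants for a Hybrid Extragradient Method via Cesàro Means of Fractional Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid extragradient method of Ceng, Guu and Yao places a viscosity step inside a Mann step. With the customary weights $\alpha_n=1/(n+2)$, its effective anchoring weight is therefore about $a/n$ with $0<a<1$, below the range of the known $O(1/n)$ estimates. We study the worst-case fixed-point residual in this range, in Hilbert spaces, for nonincreasing viscosity weights and otherwise constant parameters. We find its order for all contractions, and its exact asymptotic constant for contractions that are gradients. For a constant anchor, Mann parameter $\beta\in(0,1)$ and $\alpha_n=1/(n+2)$, the normalized worst case is asymptotic to $\Gamma(1-\beta)((1-\beta)/e)^{\beta/2}n^{-1+\beta/2}$. The main tool is a representation theorem. The Halpern iterates with weights $a/(n+1+a)$, started at the anchor, are the Cesàro means of order $a$ of a sequence that is never farther from a fixed point than the anchor is. This holds for all nonexpansive mappings exactly when $a\le1$.

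## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto it. The mappings $A,B_1,B_2:C\to H$ are inverse strongly monotone with constants $\nu_0,\nu_1,\nu_2$, and $S:C\to C$ is a $k$-strict pseudocontraction. We write $\mathrm{VI}(A,C)$ for the set of $x^*\in C$ with $\langle Ax^*,x-x^*\rangle\ge0$ for all $x\in C$. Ceng, Wang and Yao [2] showed that the general system of variational inequalities
$$
\langle \mu_1B_1y^*+x^*-y^*,x-x^*\rangle\ge0,\qquad \langle \mu_2B_2x^*+y^*-x^*,x-y^*\rangle\ge0\qquad(x\in C)
\tag{1.1}
$$
amounts to the fixed-point problem for $G=P_C(I-\mu_1B_1)P_C(I-\mu_2B_2)$. Building on [2, 3], Ceng, Guu and Yao [1] gave an algorithm for finding a point of
$$
\Omega=\operatorname{Fix}(S)\cap\operatorname{Fix}(G)\cap\mathrm{VI}(A,C).
$$
It uses a $\rho$-contraction $Q:C\to C$. When all parameters except $\alpha_n\in[0,1]$ are constant, it reads
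$$
\begin{aligned}
z_n&=P_C(x_n-\lambda Ax_n),\\
y_n&=\alpha_nQx_n+(1-\alpha_n)Gz_n,\\
x_{n+1}&=\beta x_n+\gamma y_n+\delta Sy_n,
\end{aligned}
\tag{1.2}
$$
where
$$
0<\lambda<2\nu_0,\quad 0<\mu_i<2\nu_i,\quad \beta,\delta>0,\quad\gamma\ge0,\quad\beta+\gamma+\delta=1.
\tag{1.3}
$$

**Theorem CGY** (see [1, Theorem 3.1]). *Assume (1.3), $\Omega\ne\emptyset$, $(\gamma+\delta)k\le\gamma$ and $\rho<1/2$. If $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then $x_n$ tends in norm to the fixed point of $P_\Omega Q$.*

This theorem gives no rate. To measure progress, put
$$
T=GP_C(I-\lambda A)P_C,\qquad W=\frac{\gamma I+\delta S}{\gamma+\delta}.
$$
Then (1.2) becomes
$$
x_{n+1}=\beta x_n+(1-\beta)W\big(\alpha_nQx_n+(1-\alpha_n)Tx_n\big),
\tag{1.4}
$$
and the *residual* $\|x-WTx\|$ vanishes precisely on $\Omega$ (Lemma 2.1).

Each of the two mechanisms in (1.4) is well understood when it acts alone. Mann averaging gives a residual $O(n^{-1/2})$ in every normed space [4, 5]. In Hilbert spaces its worst case, for unit initial distance, is asymptotic to $(e\beta(1-\beta)n)^{-1/2}$; see Lieder [6] and, for $\beta=1/2$, Gu and Yang [7]. For anchoring there is the following sharp result.

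**Theorem L** (see [8]). *Let $V:H\to H$ be nonexpansive with a fixed point $p$. If $x_0=u$ and $x_{n+1}=\frac1{n+2}u+\frac{n+1}{n+2}Vx_n$, then $\|x_n-Vx_n\|\le2\|u-p\|/(n+1)$.*

Sabach and Shtern [9] obtained the order $1/n$ for the viscosity method with weights of size $2/((1-\rho)n)$. Their argument was carried over to Halpern–Mann hybrids in [10, 11]. For Halpern weights of size $a/n$ with $a<1$, Suh, Park and Ryu [12, Theorem 5.1] proved the bound $O(n^{-a})$, and they showed that this order is exact in continuous time. Related results on weak anchoring appear in [13, 14].

In (1.4) the Mann step encloses the viscosity step and dilutes it. The effective anchoring weight is
$$
\varepsilon_n=(1-\beta)(1-\rho)\alpha_n .
$$
Thus the weights of Theorem L always give $n\varepsilon_n\to a<1$. This leads to our question: *what takes the place of Theorem L for the hybrid method?*

Suppose that $\alpha_n$ is nonincreasing and $n\varepsilon_n\to a\in(0,1)$. With $\Gamma$ denoting Euler's function, define
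$$
\Lambda_n=\frac1{\sqrt n}\prod_{j=\lceil\sqrt n\rceil}^{n-1}(1-\varepsilon_j),\qquad
K(a,\beta)=\frac{\Gamma(1+a)}{1-\beta}\left(\frac{(1-a)(1-\beta)}{e\beta}\right)^{(1-a)/2}.
\tag{1.5}
$$
If $\varepsilon_n=a/n+O(n^{-2})$, then $\Lambda_n\sim n^{-(1+a)/2}$. We add the following to the results above.

(i) For every $\rho<1$, the worst-case residual of (1.2) has order $\Lambda_n$. The exponent $(1+a)/2$ exceeds both the Mann exponent $1/2$ and the anchoring exponent $a$.

(ii) Over contractions that are gradients, the worst case is asymptotic to $K(a,\beta)\Lambda_n$, and plane rotations are asymptotically extremal. This class contains the constant anchors of [1, Corollaries 3.2 and 3.4] and the gradient steps of [9]. As $a\to0$, $K(a,\beta)$ tends to the sharp Mann constant.

(iii) For $0<a\le1$, the Halpern iteration with weights $a/(n+1+a)$, started at the anchor, is the Cesàro mean of order $a$ of a sequence obeying the same bound as a Picard orbit. This fails for every $a>1$.

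(iv) For the iteration in (iii), Theorem L extends to the bound $2\|u-p\|/\binom{n+a}{n}$. For $a<1$ we also find the exact asymptotic constant in the estimate of [12].

We do not determine the constant in (ii) for contractions that are not gradients.

## 2. Preliminaries

We use the standard terminology. A mapping $B$ is $\nu$-inverse strongly monotone if $\langle Bx-By,x-y\rangle\ge\nu\|Bx-By\|^2$. A mapping $S$ is a $k$-strict pseudocontraction, where $0\le k<1$, if
$$
\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2 .
$$
Equivalently, $kI+(1-k)S$ is nonexpansive. We call $Q$ a *gradient* if $Q=\nabla\Psi$ on $C$ for some function $\Psi$ that is Fréchet differentiable near $C$.

The first lemma collects well-known facts.

**Lemma 2.1.** *Assume (1.3) and $(\gamma+\delta)k\le\gamma$, and let $p\in\Omega$. Then $W:C\to C$ and $T:H\to C$ are nonexpansive, $\operatorname{Fix}(WT)=\Omega$, and*
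$$
\|Tx-p\|^2\le\|x-p\|^2-c_0\|x-Tx\|^2\qquad(x\in H),
\tag{2.1}
$$
*where $c_0>0$ depends only on the numbers in (1.3).*

*Proof.* The mapping $W$ is a convex combination of $I$ and $kI+(1-k)S$. Each factor $U$ of $T$ satisfies
$$
\|Ux-Uy\|^2\le\|x-y\|^2-c\|(I-U)x-(I-U)y\|^2,
$$
with $c=1$ for $P_C$ and $c=2\nu/\mu-1$ for a factor $I-\mu B$. By the Cauchy–Schwarz inequality, compositions inherit this property with a smaller $c>0$. This gives (2.1), and the same inequality on $C$ for $G$ and for $U_0=P_C(I-\lambda A)$.

If $x=WTx$, then $\|x-p\|\le\|GU_0x-p\|\le\|U_0x-p\|\le\|x-p\|$. Hence $U_0x=x$, $Gx=x$, and finally $Sx=x$. The reverse inclusion is clear. ∎

For $a>0$ define $\sigma_n,\tau_n,q_n$ by
$$
\sum_{n\ge0}\sigma_nz^n=(1-z)^{-a-1},\qquad\sum_{n\ge0}\tau_nz^n=(1-z)^{-a},\qquad1-\sum_{n\ge1}q_nz^n=(1-z)^a .
$$
Then $\sigma_n=\binom{n+a}n\sim n^a/\Gamma(1+a)$ and $\tau_{n+1}=\sigma_{n+1}-\sigma_n=a_n\sigma_n$, where $a_n=a/(n+1)$. If $a\le1$, then $(\tau_n)$ and $(q_n)$ are nonnegative and nonincreasing, and $\sum q_n=1$. Write
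$$
(LY)_n=Y_n-\sum_{j=1}^nq_jY_{n-j}.
$$
The relation $f=L(\sigma\xi)$, where $(\sigma\xi)_n=\sigma_n\xi_n$, is equivalent to
$$
\xi_n=\frac1{\sigma_n}\sum_{j=0}^n\tau_{n-j}f_j .
\tag{2.2}
$$
It says that $\xi$ is the Cesàro mean of order $a$ of $f$.

**Lemma 2.2.** *Let $0<a\le1$ and $N\ge0$. Let $Z=(Z_{lm})_{0\le l,m\le N}$ be the symmetric matrix of the quadratic form*
$$
\mathcal Z(\xi)=\sum_{n=0}^N\|L(\sigma\xi)_n\|^2=\sum_{l,m}Z_{lm}\langle\xi_l,\xi_m\rangle .
$$
*Then $Z_{lm}\le0$ for $l\ne m$. Moreover, $\sum_mZ_{lm}\ge0$ and $\sum_mZ_{lm}a_m\ge0$ for every $l$.*

*Proof.* Regard $L$ as a lower triangular matrix of size $N+1$. Then $Z=\Sigma L^{\mathsf T}L\Sigma$ with $\Sigma=\operatorname{diag}(\sigma_n)$. If $r_l\ge r_{l+1}\ge\dots\ge r_N\ge0$, then
$$
(L^{\mathsf T}r)_l=r_l-\sum_{j=1}^{N-l}q_jr_{l+j}\ge0 .
\tag{2.3}
$$
For $m<l$, the entries of the $m$th column of $L$ in rows $n\ge l$ are $-q_{n-m}$. So (2.3) gives $Z_{lm}\le0$.

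Generating functions show that $(L\sigma)_n=1$. They also show that $L$ sends $(a_n\sigma_n)=(\tau_{n+1})$ to $(q_{n+1})$. Applying (2.3) to these two sequences proves the other assertions. ∎

**Lemma 2.3** (see [15, Theorem 1.1]). *For $0<a<1$ there are numbers $k_h$, $h\ge1$, lying between two positive multiples of $h^{-1-2a}$, such that*
$$
\sum_{h\ge1}k_h|1-e^{ih\omega}|^2=|1-e^{i\omega}|^{2a}\qquad(\omega\in\mathbb R).
$$

For integers $\ell\ge M\ge4$, let $\sum'$ denote summation over $\ell/M\le h\le M\ell$. Put
$$
s(\omega)=\ell^2|1-e^{i\omega}|^2,\qquad\psi(\omega)=\ell^{2a}{\sum}'k_h|1-e^{ih\omega}|^2 .
$$
For fixed $M$, the quantity $\ell^{2a}\sum'k_h$ is bounded in $\ell$.

**Lemma 2.4.** *Let $a,\eta\in(0,1)$ and $b=1-a$. There is $M$ such that, for all $\ell\ge M$ and $0<|\omega|\le\pi$,*
$$
a\frac\psi s+b\psi\ge1-\eta,\qquad\frac\psi s+bs\ge(1-\eta)(1+b).
\tag{2.4}
$$

*Proof.* The constants in this proof depend only on $a$. Bounding the omitted terms in Lemma 2.3 gives
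$$
\psi\ge s^a-cM^{-2b}s-cM^{-2a}.
\tag{2.5}
$$
For $m\ge1$ we have
$$
\frac1{m+1}\sum_{h=m}^{2m}|1-e^{ih\omega}|^2\ge2-\frac{2|\sin((m+1)\omega/2)|}{(m+1)|\sin(\omega/2)|}\ge c'\min\{1,m^2\omega^2\}.
$$
Take for $m$ an integer of $[\ell/M,M\ell/2]$ nearest to $1/|\omega|$. This yields
$$
\psi\ge c''\min\{M^{2b}s,\ s^a,\ M^{2a}\}.
$$
Hence there are $0<s_0<s_1$, with $s_1\ge2/b$, such that for all large $M$ we have $\psi/s\ge2/a$ when $s\le s_0$ and $\psi\ge1/b$ when $s\ge s_1$. In both ranges (2.4) holds.

On $[s_0,s_1]$, (2.5) gives $\psi\ge(1-\eta)s^a$ for large $M$. There (2.4) follows from the weighted arithmetic–geometric mean inequalities $as^{-b}+bs^a\ge1$ and $s^{-b}+bs\ge1+b$. ∎

## 3. Main Results

For a linear mapping, the iterates in Theorem L are the arithmetic means of the Picard orbit; see Wittmann [16]. We begin with a substitute for this fact that allows nonlinear mappings and fractional orders.

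The proof uses two ideas from elsewhere. Identity (3.2) below is a discrete relative of the ground state representation for the fractional Laplacian on a half-line [17]. The treatment of the function $\varphi$ is the multiplier argument of Willems and Brockett [18] and Zames and Falb [19].

**Theorem 3.1.** *Let $0<a\le1$. Let $V:H\to H$ be nonexpansive with $V0=0$, and let $\varphi:H\to[0,\infty)$ be convex and continuous with $\varphi(0)=0$. Starting from $\xi_0=u$, define*
$$
v_n=V\xi_n,\quad\bar v_n=\Big(I+\frac{a_n}2\partial\varphi\Big)^{-1}v_n,\quad w_n=2\bar v_n-v_n,\quad\xi_{n+1}=\frac{au+(n+1)w_n}{n+1+a}.
\tag{3.1}
$$
*Then the sequence $f$ determined by (2.2) satisfies $\|f_n\|\le\|u\|$ for all $n$. For each $a>1$ this conclusion can fail, even when $H=\mathbb R^2$ and $\varphi=0$.*

When $\varphi=0$, (3.1) is Halpern's iteration.

*Proof.* We have $\sigma_0\xi_0=\tau_0u$ and $\sigma_{n+1}\xi_{n+1}=\tau_{n+1}u+\sigma_nw_n$. Since $L\tau=(1,0,0,\dots)$, it follows that
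$$
f_0=u,\qquad f_{n+1}=L(\sigma w)_n .
$$
Consequently $\|f_{N+1}\|^2-\|u\|^2=\mathcal Z(w)-\mathcal Z(\xi)$. We show that $\mathcal Z(w)\le\mathcal Z(v)\le\mathcal Z(\xi)$.

Write $Z_l=\sum_mZ_{lm}$. Then
$$
\mathcal Z(\xi)=\sum_{m<l}(-Z_{lm})\|\xi_l-\xi_m\|^2+\sum_lZ_l\|\xi_l\|^2 .
\tag{3.2}
$$
All the coefficients are nonnegative by Lemma 2.2. Nonexpansiveness therefore gives $\mathcal Z(v)\le\mathcal Z(\xi)$.

Next, $v_l-w_l=a_lg_l$ with $g_l\in\partial\varphi(\bar v_l)$. By the subgradient inequality,
$$
\sum_mZ_{lm}\langle g_l,\bar v_m\rangle=\sum_{m\ne l}(-Z_{lm})\langle g_l,\bar v_l-\bar v_m\rangle+Z_l\langle g_l,\bar v_l\rangle\ge\sum_mZ_{lm}\varphi(\bar v_m).
$$
The last assertion of Lemma 2.2 now gives
$$
\mathcal Z(v)-\mathcal Z(w)=2\sum_{l,m}a_lZ_{lm}\langle g_l,\bar v_m\rangle\ge2\sum_m\Big(\sum_lZ_{ml}a_l\Big)\varphi(\bar v_m)\ge0 .
$$

Finally, let $a>1$, $H=\mathbb C$, $u=1$ and $r=a/(a+2)$. Since $1/3<r<1$, there is $v$ with $|v|=r$ and $|v+r|=1-r$. The assignment $0\mapsto0$, $1\mapsto-r$, $r\mapsto v$ is nonexpansive, so by Kirszbraun's theorem it extends to a nonexpansive $V$ on $H$. Here $\xi_1=r$ and $f_2=(1+a)v+ar$. Thus
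$$
|f_2|^2=r^2+a(1+a)(1-r)^2=\frac{5a^2+4a}{(a+2)^2}>1 .\qquad∎
$$

We return to (1.2). Fix the numbers in (1.3), a number $\rho\in[0,1)$, and the sequence $(\alpha_n)$. An *instance* consists of $H,C,A,B_1,B_2,S,Q$ and $x_0\in C$ as in Section 1, with any $k$ satisfying $(\gamma+\delta)k\le\gamma$, such that
$$
\max\Big\{\|x_0-p\|,\ \frac{\|Qp-p\|}{1-\rho}\Big\}\le1\quad\text{for some }p\in\Omega .
$$
This normalizes the radius that appears in [1, (3.7)]. The set $C$ may be unbounded. Let $R_n$ be the supremum of $\|x_n-WTx_n\|$ over all instances. Let $R_n^\nabla$ be the supremum over those in which $Q$ is a gradient. For $\rho=0$ the two coincide.

**Theorem 3.2.** *Assume (1.3) and $0\le\rho<1$. Let $(\alpha_n)\subset[0,1]$ be nonincreasing, with $n(1-\beta)(1-\rho)\alpha_n\to a\in(0,1)$. Then, in the notation (1.5),*
$$
\lim_{n\to\infty}\frac{R_n^\nabla}{\Lambda_n}=K(a,\beta),\qquad K(a,\beta)\le\liminf_{n\to\infty}\frac{R_n}{\Lambda_n}\le\limsup_{n\to\infty}\frac{R_n}{\Lambda_n}<\infty .
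$$

*Proof.* Every constant $c$ and every $o(1)$ below is uniform over instances. After a translation, $p=0$. By induction, $x_n$, $y_n$, $Tx_n$ and $Qx_n$ lie in the closed unit ball. Put
$$
b=1-a,\qquad\kappa=\frac\beta{1-\beta},\qquad d_n=x_{n+1}-x_n,
$$
and define $\theta_n\in(0,1]$ and $P_n$ by
$$
\theta_n^2=\beta+(1-\beta)\big(1-(1-\rho)\alpha_n\big)^2=(1-\varepsilon_n)^2+\kappa\varepsilon_n^2,\qquad P_n=\prod_{j<n}\theta_j^{-1}.
$$
Fix $\bar a\in(a,1)$. Since $-\log\theta_n=(a+o(1))/n$, the sequence $P_n$ increases to infinity, and
$$
\frac{P_m}{P_n}\le c\Big(\frac mn\Big)^{\bar a}\quad(m\ge n\ge1),\qquad\frac{P_m}{P_n}\sim\Big(\frac mn\Big)^a .
\tag{3.3}
$$
The second relation holds as $n\to\infty$, uniformly for $m/n$ in compact subsets of $(0,\infty)$. Since $\sum\varepsilon_n^2<\infty$, (1.4) and (3.3) also give
$$
\Lambda_n\sim\frac{P_{\lceil\sqrt n\rceil}}{\sqrt n\,P_n},\qquad\frac1n=o(\Lambda_n),\qquad\|x_n-WTx_n\|=\frac{\|d_n\|}{1-\beta}+O\Big(\frac1n\Big).
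\tag{3.4}
$$
The argument has seven steps.

**Step 1.** *For $h\ge1$ let $D_h(n)=P_n\|x_{n+h}-x_n\|$ and $e_h(n)=2P_{n+1}(\alpha_n-\alpha_{n+h})$. Then, for $n\ge0$ and $m\ge1$,*
$$
D_h(n+1)^2+\kappa P_n^2\|d_{n+h}-d_n\|^2\le\big(D_h(n)+e_h(n)\big)^2,\qquad\sum_{j\ge m}e_h(j)\le\frac{chP_m}m .
\tag{3.5}
$$

Indeed, put $X=x_{n+h}-x_n$ and $X'=Wy_{n+h}-Wy_n$. Then
$$
\|X'\|\le\big(1-(1-\rho)\alpha_n\big)\|X\|+2(\alpha_n-\alpha_{n+h}).
$$
Also $x_{n+h+1}-x_{n+1}=\beta X+(1-\beta)X'$ and $d_{n+h}-d_n=(1-\beta)(X'-X)$. By Minkowski's inequality,
$$
\begin{aligned}
\|x_{n+h+1}-x_{n+1}\|^2+\kappa\|d_{n+h}-d_n\|^2&=\beta\|X\|^2+(1-\beta)\|X'\|^2\\
&\le\big(\theta_n\|X\|+2(\alpha_n-\alpha_{n+h})\big)^2 .
\end{aligned}
$$
Multiplying by $P_{n+1}^2\ge P_n^2$ proves the first inequality.

For the second, note that $\sum_{j\ge l}(\alpha_j-\alpha_{j+h})\le h\alpha_l\le ch/l$. By (3.3), the block $2^im\le j<2^{i+1}m$ contributes at most $c\,2^{i(\bar a-1)}hP_m/m$, and these bounds are summable in $i$.

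Induction in (3.5) gives, for $n\ge m\ge1$,
$$
D_h(n)^2+\kappa\sum_{j=m}^{n-1}P_j^2\|d_{j+h}-d_j\|^2\le\Big(D_h(m)+\frac{chP_m}m\Big)^2 .
\tag{3.6}
$$

**Step 2.** *We have $\|d_n\|\le c\Lambda_n$, and hence $R_n=O(\Lambda_n)$.*

Indeed, for $m=h$ the right side of (3.6) is at most $cP_h^2$. Given $n\ge2$, now take $m=\lfloor n/2\rfloor$ and $l=\lceil\sqrt m\rceil$. We have the identity
$$
d_j=\frac{x_{j+l}-x_j}l-\frac1l\sum_{h=1}^{l-1}(d_{j+h}-d_j).
$$
Together with the preceding bound, it gives
$$
\sum_{j=m}^{2m-1}D_1(j)^2\le\frac{cm}{l^2}P_l^2+\frac cl\sum_{h<l}P_h^2\le cP_l^2 .
$$
So $D_1(j)\le cP_l/\sqrt m$ for some $j\in[m,2m)$. Apply (3.6) with $h=1$, starting from this $j$. We get $P_n\|d_n\|\le cP_l/\sqrt n+cP_n/n$, and (3.4) proves the claim.

In Steps 3–6 we assume that $Q=\nabla\Psi$.

**Step 3.** *There is a sequence (3.1), with $\|u\|\le1$, such that $\|x_n-\xi_n\|=o(1)$.*

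Indeed, set
$$
u=\frac{Q0}{1-\rho},\qquad\Phi x=\frac{\rho x-Qx+Q0}{1-\rho},
$$
so that $Qx-x=(1-\rho)(u-x-\Phi x)$. The mapping $\Phi$ is monotone on $C$ and $\Phi0=0$. It is the gradient of a function $\varphi_0$ with $\varphi_0(0)=0$, and $\varphi_0$ is therefore convex on $C$. Define
$$
\varphi(z)=\sup\{\varphi_0(x)+\langle\Phi x,z-x\rangle:\ x\in C,\ \|x\|\le1\}.
$$
This function is convex, nonnegative and $2\rho/(1-\rho)$-Lipschitz on $H$. It satisfies $\varphi(0)=0$ and $\Phi x_n\in\partial\varphi(x_n)$.

Run (3.1) with this $\varphi$ and with $V=\beta I+(1-\beta)WT$. Then $\|\xi_n\|\le1$ by Theorem 3.1, and
$$
\xi_{n+1}=v_n+\frac a{n+1+a}(u-v_n-g_n),\qquad g_n\in\partial\varphi(\bar v_n),\quad\|g_n\|\le c .
\tag{3.7}
$$

Let $r_n=\|\xi_n-V\xi_n\|+\|\xi_n-T\xi_n\|$. By (2.1),
$$
\|v_n\|^2\le\|\xi_n\|^2-(1-\beta)c_0\|\xi_n-T\xi_n\|^2-\kappa\|\xi_n-V\xi_n\|^2 .
$$
By (3.7), $\|\xi_{n+1}\|^2\le\|v_n\|^2+c/(n+1)$. Hence $\sum_{n=m}^{2m}r_n^2\le c$. The Cauchy–Schwarz inequality on dyadic blocks then gives
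$$
\sum_{n\ge m}\frac{r_n}n\le\frac c{\sqrt m}.
\tag{3.8}
$$
For the original sequence, (2.1) and Step 2 give
$$
c_0\|x_n-Tx_n\|^2\le\|x_n\|^2-\|WTx_n\|^2=o(1).
$$

Put $\zeta_n=x_n-\xi_n$. By convexity of the squared norm,
$$
\begin{aligned}
\|x_{n+1}-v_n\|^2&\le\beta\|\zeta_n\|^2+(1-\beta)\|Tx_n-T\xi_n+\alpha_n(Qx_n-Tx_n)\|^2\\
&\le\|\zeta_n\|^2+\frac{2a}n\langle u-x_n-\Phi x_n,\zeta_n\rangle+\frac{cr_n+o(1)}n .
\end{aligned}
$$
Since $\|x_{n+1}-v_n-\zeta_n\|\le r_n+o(1)$, (3.7) gives
$$
\|\zeta_{n+1}\|^2\le\|x_{n+1}-v_n\|^2-\frac{2a}n\langle u-\xi_n-g_n,\zeta_n\rangle+\frac{cr_n+o(1)}n .
$$
Now $\langle\Phi x_n-g_n,x_n-\bar v_n\rangle\ge0$ and $\|\bar v_n-\xi_n\|\le r_n+c/n$. Combining these estimates, we obtain
$$
\|\zeta_{n+1}\|^2\le\Big(1-\frac{2a}n\Big)\|\zeta_n\|^2+\frac{cr_n+o(1)}n .
$$
Iterate from a large index $m$ and use (3.8). Letting $n\to\infty$ and then $m\to\infty$ proves the claim, uniformly over instances.

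We now prepare the estimate at a horizon $N\to\infty$. Fix $\eta,t_0\in(0,1)$ and take $M$ from Lemma 2.4. Put
$$
\ell=\big\lceil\sqrt{\kappa N/b}\,\big\rceil,\qquad n_0=\lceil t_0N\rceil,\qquad p_n=P_n/P_\ell .
$$
Define
$$
\begin{aligned}
E_n&=\ell^{2a}p_n^2{\sum}'k_h\|x_{n+h}-x_n\|^2,&\qquad U_n&=\ell^2p_n^2\|d_n\|^2,\\
\tilde E_n&=\ell^{2a+2}p_n^2{\sum}'k_h\|d_{n+h}-d_n\|^2,&\tilde U_n&=\ell^4p_n^2\|d_{n+1}-d_n\|^2 .
\end{aligned}
$$
Since $e_h(n)$ is nondecreasing in $h$, (3.5) and Minkowski's inequality give
$$
E_{n+1}+\frac\kappa{\ell^2}\tilde E_n\le(\sqrt{E_n}+e_n)^2,\qquad U_{n+1}+\frac\kappa{\ell^2}\tilde U_n\le(\sqrt{U_n}+e_n)^2,
\tag{3.9}
$$
where $e_n=(c_Me_{M\ell}(n)+\ell e_1(n))/P_\ell$. By (3.3) and (3.5),
$$
\sum_{n\ge m}e_n\le c_M(\ell/m)^{1-\bar a}\qquad(m\ge\ell).
\tag{3.10}
$$
Step 2 and (3.3) show that, for all large $N$,
$$
U_n\le c\,(n/N)^{a-1}\qquad(n_0\le n\le N),
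\tag{3.11}
$$
with $c$ independent of $t_0$ and $\eta$.

**Step 4.** *We have $E_n\le\Gamma(1+a)^2+o(1)$ for $n_0\le n\le N$.*

Indeed, let $Y_n=\sigma_n\xi_n$. For $n\le m$, the terms $Y_n$ are the Taylor coefficients of $(1-z)^{-a}\sum_{j\le m}f_jz^j$. The function $(1-z^h)(1-z)^{-a}$ is bounded and analytic in the unit disc. Parseval's identity, Lemma 2.3 and Theorem 3.1 therefore give
$$
\sum_{n=0}^{m-M\ell}{\sum}'k_h\|Y_{n+h}-Y_n\|^2\le\sum_{j=0}^m\|f_j\|^2\le m+1 .
$$
Fix an integer $J\ge2$ and take $m=(J^2+M)\ell$. Then some $j\in[J\ell,J^2\ell]$ satisfies
$$
{\sum}'k_h\|Y_{j+h}-Y_j\|^2\le1+c_M/J .
$$
For $h\le M\ell$, the vector $Y_{j+h}-Y_j$ differs from $\sigma_j(\xi_{j+h}-\xi_j)$ by at most $\sigma_{j+h}-\sigma_j\le c_M\ell^aJ^{a-1}$. Hence
$$
\sigma_j\Big({\sum}'k_h\|\xi_{j+h}-\xi_j\|^2\Big)^{1/2}\le1+c_MJ^{a-1}.
$$
For fixed $J$, the number $p_j$ is bounded and $\ell^ap_j\sim\Gamma(1+a)\sigma_j$. Replacing $\xi$ by $x$ with the help of Step 3, we find
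$$
\sqrt{E_j}\le\Gamma(1+a)+c_MJ^{a-1}+o(1).
$$
For large $N$ we have $j\le n_0$. So (3.9) and (3.10) give
$$
\sqrt{E_n}\le\Gamma(1+a)+c_MJ^{\bar a-1}+o(1)\qquad(n\ge n_0).
$$
As $J$ is arbitrary, the claim follows.

From now on, $\sum_n$ runs over $n_0\le n<N$. Since $\kappa/\ell^2\sim b/N$, relations (3.9)–(3.11) and Step 4 show that $N^{-1}\sum_n(\tilde E_n+\tilde U_n)$ is bounded as $N\to\infty$.

**Step 5.** *For every continuous $F:[t_0,1]\to[0,\infty)$,*
$$
\begin{aligned}
&\frac1N\sum_nF(n/N)\big[aE_n+b\tilde E_n-(1-\eta)U_n\big]\ge-o(1),\\
&\frac1N\sum_nF(n/N)\big[E_n+b\tilde U_n-(1-\eta)(1+b)U_n\big]\ge-o(1).
\end{aligned}
\tag{3.12}
$$

Indeed, suppose first that $F=\chi^2$, where $\chi$ is Lipschitz with compact support in $(t_0,1)$. Write $\chi_n=\chi(n/N)$ and $X_n=\chi_n\ell p_nd_n$, extended by zero to $n\in\mathbb Z$. From $P_{n+1}/P_n=1+O(1/n)$ and (3.11),
$$
X_{n+i}=\chi_n\ell p_nd_{n+i}+O(i/N)\qquad(0\le i\le M\ell).
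$$
Here the implied constants may depend on $\chi$, $t_0$ and $M$. For $h\le M\ell$ it follows that
$$
\begin{aligned}
\ell^{-1}(X_n+\dots+X_{n+h-1})&=\chi_np_n(x_{n+h}-x_n)+O(\ell/N),\\
X_{n+h}-X_n&=\chi_n\ell p_n(d_{n+h}-d_n)+O(\ell/N),\\
\ell(X_{n+1}-X_n)&=\chi_n\ell^2p_n(d_{n+1}-d_n)+O(\ell/N).
\end{aligned}
$$
For large $N$ the left sides vanish unless $n_0\le n<N$. Also $\ell/N\to0$.

Working in the complexification of $H$, let $\mathfrak m$ be the measure on $[-\pi,\pi]$ with density $(2\pi N)^{-1}\|\sum_nX_ne^{in\omega}\|^2$. Parseval's identity and the triangle inequality for sums of squares yield
$$
\begin{aligned}
\frac1N\sum_n\chi_n^2U_n&=\int d\mathfrak m,&\qquad\frac1N\sum_n\chi_n^2E_n&=\int\frac\psi s\,d\mathfrak m+o(1),\\
\frac1N\sum_n\chi_n^2\tilde U_n&=\int s\,d\mathfrak m+o(1),&\frac1N\sum_n\chi_n^2\tilde E_n&=\int\psi\,d\mathfrak m+o(1).
\end{aligned}
$$
We used here that the four averages are bounded. Integrating (2.4) against $\mathfrak m$ proves (3.12) for $F=\chi^2$.

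For general $F$, choose $\chi$ with $\chi^2\le F$ and $\int_{t_0}^1(F-\chi^2)$ arbitrarily small. This suffices, because the only negative terms in the brackets of (3.12) are multiples of $U_n$, which is bounded.

**Step 6.** *We have $\limsup R_N^\nabla/\Lambda_N\le K(a,\beta)$.*

Indeed, with $t=n/N$, consider
$$
\mathcal L_n=e^{bt}\big((1-t)E_n+tU_n\big).
$$
Sum the increments of $\mathcal L_n$ by means of (3.9). By (3.10), the terms containing $e_n$ contribute $o(1)$ in total. Using $\kappa/\ell^2\sim b/N$ and the bounds already obtained, we get
$$
\mathcal L_N-\mathcal L_{n_0}\le\frac1N\sum_ne^{bt}\big[-(a+bt)E_n+(1+bt)U_n-b(1-t)\tilde E_n-bt\tilde U_n\big]+o(1).
$$
The bracket equals
$$
-(1-t)\big[aE_n+b\tilde E_n-U_n\big]-t\big[E_n+b\tilde U_n-(1+b)U_n\big].
$$
Apply the first inequality of (3.12) with $F=(1-t)e^{bt}$ and the second with $F=te^{bt}$. Together with (3.11), this gives $\mathcal L_N\le\mathcal L_{n_0}+c\eta+o(1)$. By Step 4 and (3.11),
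$$
e^bU_N\le e^{bt_0}\big(\Gamma(1+a)^2+ct_0^a\big)+c\eta+o(1),
$$
where $c$ is independent of $t_0$ and $\eta$. Since $U_N$ involves neither $t_0$ nor $\eta$, we conclude that
$$
\|d_N\|\le\big(\Gamma(1+a)e^{-b/2}+o(1)\big)\frac{P_\ell}{\ell P_N}.
$$
By (3.3) and (3.4),
$$
\frac{\Gamma(1+a)e^{-b/2}}{1-\beta}\cdot\frac{P_\ell}{\ell P_N}\sim\frac{\Gamma(1+a)}{1-\beta}\Big(\frac b{e\kappa}\Big)^{b/2}\Lambda_N=K(a,\beta)\Lambda_N .
\tag{3.13}
$$
The claim now follows from the last two relations in (3.4).

**Step 7.** *We have $\liminf R_N^\nabla/\Lambda_N\ge K(a,\beta)$.*

Indeed, take
$$
C=H=\mathbb C,\qquad A=B_1=B_2=0,\qquad Qx=\rho x+1-\rho,\qquad|x_0|\le1 .
$$
Then $T=I$ and $Q$ is a gradient. Let $W$ be multiplication by $z=\exp\big(i/((1-\beta)\ell)\big)$. It arises from $S=((\gamma+\delta)W-\gamma I)/\delta$, which is a $k$-strict pseudocontraction with $k=\gamma/(\gamma+\delta)$. So we have an instance with $p=0$.

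With $w=\beta+(1-\beta)z$, the iteration is
$$
x_{n+1}=(w-\varepsilon_nz)x_n+\varepsilon_nz .
\tag{3.14}
$$
Here $\arg w\sim1/\ell$ and $1-|w|^2\sim\kappa/\ell^2$, so $|w|^N\to e^{-b/2}$. For large $N$ put $\Pi_n=\prod_{j<n}(1-\varepsilon_jz/w)^{-1}$. Solving (3.14) gives
$$
x_N=\frac{w^N}{\Pi_N}\Big(x_0+\frac zw\sum_{j<N}\varepsilon_j\Pi_{j+1}w^{-j}\Big).
\tag{3.15}
$$
Since $z/w=1+O(1/\ell)$ and $\sum_{j<N}\varepsilon_j=O(\log N)$, we have
$$
\Pi_n=(1+o(1))\prod_{j<n}(1-\varepsilon_j)^{-1}
$$
uniformly for $n\le N$. The last product is asymptotic to a positive multiple of $P_n$.

Divide the sum in (3.15) by $\Pi_\ell$, fix a large integer $J$, and split the sum into three parts.

- The terms with $j<\ell/J$ contribute at most $cJ^{-a}+o(1)$ in modulus.
- By (3.3), the terms with $\ell/J\le j<J\ell$ tend to $\int_{1/J}^Jat^{a-1}e^{-it}\,dt$.
- On $J\ell\le j<N$, the partial sums of $w^{-j}$ are $O(\ell)$. By (3.3) and the second estimate in (3.5), the supremum and the total variation of $\varepsilon_j\Pi_{j+1}$ on this range are at most $cP_{J\ell}/(J\ell)$. Summation by parts bounds this part by $cJ^{\bar a-1}$.

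Moreover, $x_0/\Pi_\ell\to0$, and
$$
\Big|\int_0^\infty at^{a-1}e^{-it}\,dt\Big|=\Gamma(1+a).
$$
Letting $N\to\infty$ and then $J\to\infty$, we obtain $|x_N|\sim\Gamma(1+a)e^{-b/2}P_\ell/P_N$. The residual equals $|1-z|\,|x_N|\sim|x_N|/((1-\beta)\ell)$, so (3.13) proves the claim.

Since $R_n\ge R_n^\nabla$, Steps 2, 6 and 7 establish the theorem. ∎

The first corollary answers the question of Section 1 for the weights of Theorem L.

**Corollary 3.3.** *Assume (1.3), $\rho=0$ and $\alpha_n=1/(n+2)$. Then*
$$
R_n\sim\Gamma(1-\beta)\Big(\frac{1-\beta}e\Big)^{\beta/2}n^{-1+\beta/2}.
$$
*In particular, $R_n\sim\sqrt\pi\,(2e)^{-1/4}n^{-3/4}$ when $\beta=1/2$.*

*Proof.* Apply Theorem 3.2 with $a=1-\beta$ and $\Lambda_n\sim n^{-(1+a)/2}$. ∎

The next scheme, with $T=SG$, is that of [2] with a constant Mann parameter.

**Corollary 3.4.** *Let $0<\beta<1$, and let $(\varepsilon_n)\subset[0,1-\beta]$ be nonincreasing with $n\varepsilon_n\to a\in(0,1)$. Consider*
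$$
x_{n+1}=\varepsilon_nu+\beta x_n+(1-\beta-\varepsilon_n)Tx_n .
$$
*Take the supremum of $\|x_n-Tx_n\|$ over all $H$ and $C$, all nonexpansive $T:C\to C$, and all $x_0,u\in C$ within distance $1$ of one fixed point of $T$. This supremum is asymptotic to $K(a,\beta)\Lambda_n$.*

*Proof.* This is (1.4) with $W=I$, $Q\equiv u$, and $T$ extended to $H$ as $TP_C$. In Steps 1–6, inequality (2.1) served only to control $\|x_n-Tx_n\|$ and $\|\xi_n-T\xi_n\|$. Now the first of these is the residual, and the second equals $\|\xi_n-V\xi_n\|/(1-\beta)$. So the upper bound holds without (2.1).

For the lower bound, take $u=1$ and $Tx=zx$, with $z$ as in Step 7. Then $zx_n$ satisfies (3.14). ∎

Finally, we remove the Mann step.

**Corollary 3.5.** *Let $0<a\le1$, and let $V:C\to C$ be nonexpansive with a fixed point $p$. Let $x_0=u\in C$ and $x_{n+1}=(au+(n+1)Vx_n)/(n+1+a)$. Then*
$$
\|x_n-Vx_n\|\le\frac{2\|u-p\|}{\binom{n+a}n}\qquad(n\ge0).
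$$
*If $a<1$, the supremum of $\|x_n-Vx_n\|$ over all such data with $\|u-p\|\le1$ is asymptotic to $2^{1-a}\Gamma(1+a)n^{-a}$.*

*Proof.* We may take $p=0$ and $\|u\|\le1$. Apply Theorem 3.1 to $VP_C$ with $\varphi=0$. Its proof shows that $\sigma_nVx_n=\sum_{j\le n}\tau_{n-j}f_{j+1}$. Hence
$$
\sigma_n(x_n-Vx_n)=\tau_nf_0+\sum_{j=1}^n(\tau_{n-j}-\tau_{n-j+1})f_j-f_{n+1}.
$$
The absolute values of the coefficients add up to $2$, which proves the first assertion.

Let $a<1$, and put $Y_n=\sigma_nx_n$ and $t_n=\sigma_n\|x_n-x_{n-1}\|$. Since $|1-z|^{1-a}\le2^{1-a}$ on the unit disc, Parseval's identity gives, as in Step 4,
$$
\sum_{n=1}^N\|Y_n-Y_{n-1}\|^2\le4^{1-a}(N+1).
$$
Also $t_n\le\|Y_n-Y_{n-1}\|+\tau_n$ and $\tau_n\to0$. So $t_m\le2^{1-a}+o(1)$ for some $m\in[\sqrt N,N]$. Subtracting consecutive recursions gives $t_{n+1}\le t_n+cn^{a-2}$. Therefore
$$
\sigma_N\|x_N-Vx_N\|\le t_{N+1}+2\tau_{N+1}\le2^{1-a}+o(1).
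$$
Conversely, for $V=-I$ on $\mathbb R$ and $u=1$ we have $f_j=(-1)^j$, and
$$
\sigma_n|x_n-Vx_n|=2\Big|\sum_{j\le n}(-1)^j\tau_j\Big|\to2^{1-a}.
$$
Since $\sigma_n\sim n^a/\Gamma(1+a)$, the second assertion follows. ∎
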